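# Levenberg-Marquardt points and log-barrier trust regions for indefinite quadratic models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an indefinite quadratic on a level set of the logarithmic barrier of a polyhedron with $n$ nonnegative variables. Unlike its Euclidean counterpart, which is solved on the Levenberg-Marquardt (L-M) trajectory, this problem is NP-hard at every fixed rational level $\tau>0$. We show that a fraction $1-\varepsilon$ of the optimal decrease can nevertheless be obtained from L-M points with sparse and low-dimensional perturbations. The cost is $\exp(\tilde O(1+\tau/\varepsilon^2))\,n^{O(1)}$ for any number of negative eigenvalues, where $\tilde O$ hides logarithms of $\tau$ and $\varepsilon$. For a box with linear equality constraints, $\exp(O(\tau/\varepsilon))$ convex programs suffice. Both upper bounds are in exact real arithmetic. Under the Gap Exponential Time Hypothesis (Gap-ETH), Turing machines need time $\exp(\Omega(\tau/\varepsilon))$ for small $\varepsilon$, already on a box.

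Keywords: Levenberg-Marquardt, logarithmic barrier, trust region, nonconvex quadratic programming, approximation scheme

Classification code: 90C20; 90C26; 90C60.

## 1 Introduction

This paper concerns the cost of finding a nearly global solution of the problem

$$\begin{array}{ll}\text{minimize} & m(d):=g^\top d+\frac12 d^\top Qd\\ \text{subject to} & Ad=0\\ & p(d):=\sum_{i=1}^n\omega(d_i)\le\tau,\end{array}\tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric, $\tau>0$, and $\omega(t):=t-\log(1+t)$, with $\omega(t):=+\infty$ for $t\le-1$. We write $L:=\{d\mid Ad=0\}$ and denote the optimal value by $-V\le0$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a feasible $d$ with $-m(d)\ge(1-\varepsilon)V$.

Problem (1) is a trust region subproblem on $\Omega:=\{x\mid Ax=b,\ x\ge0\}$, scaled so that the current point is $e=(1,\dots,1)$, with $x=e+d$. If $e$ is the analytic center, then $\sum_i d_i=0$ on $L$ and $p$ is the logarithmic barrier. At any other interior point, $p$ is the barrier minus its linearization. Our upper bounds cover both cases and do not require $\Omega$ to be bounded.

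**The trust regions.** Behling, Gonzaga and Haeser [4] compare two families of regions around the analytic center, for a convex objective:

(a) Euclidean balls, whose minimizers form the L-M trajectory;

(b) level sets of the barrier, whose minimizers form the central path.

They prove that the two curves are tangent at the center and close for large values of a common parameter. They also propose the regions (b), which stay inside $\Omega$ and grow to fill it, for use in nonlinear programming.

Models in nonlinear programming are often indefinite. A global minimizer on a ball is then still an L-M point, and is easy to compute [13]. We ask how much of this tractability passes to the regions (b). The answer depends on the level $\tau$, whatever the inertia of $Q$:

- In real arithmetic, an $\varepsilon$-solution of (1) can be found at a cost $\exp(\tilde O(1+\tau/\varepsilon^2))\,n^{O(1)}$, where the exponent of $n$ is an absolute constant (Theorem 1).
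- For a box with equality constraints, the main application in [4], it suffices to solve $\exp(O(\tau/\varepsilon))$ convex programs (Theorem 2).
- The box problem is NP-hard at every fixed rational level. Under Gap-ETH it needs time $\exp(\Omega(\tau/\varepsilon))$ on a Turing machine, for small $\varepsilon$ (Theorem 3).

The link with the L-M trajectory comes from $\omega'(t)=t-t^2/(1+t)$. A solution of (1) with multiplier $\mu$ satisfies

$$(Q+\mu I)d+g-\mu\Big(\frac{d_i^2}{1+d_i}\Big)_{i=1}^n\ \perp\ L .$$

This is the L-M equation with a perturbed gradient, and $p(d)\le\tau$ leaves room for only a few large entries in the perturbation. Two difficulties remain: $Q+\mu I$ may be indefinite, and the positions of the large entries are unknown. Trying all positions, as in the covering net methods of [6], would put $\tau/\varepsilon^2$ in the exponent of $n$. We avoid this by showing that each coordinate interacts with a bounded number of others.

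**Earlier work.** The closest guarantee that we know for (1) comes from an inscribed ellipsoid, as in [17, 9] and recently [18]. It does not tend to $1$ at a fixed level (see Section 2). The scheme of Vavasis [16] is exponential in the number of negative eigenvalues, which here may be $n$. For quadratic forms on norm balls, [5] gives approximation factors governed by the geometry of the norm. On the whole box the semidefinite relaxation has a logarithmic ratio [14], and a ratio $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [11]. We know of no earlier approximation scheme or lower bound for barrier level sets.

Several of our tools are borrowed. Gridding the directions of negative curvature is due to Vavasis [16], and the alternative between few and many large eigenvalues is familiar from [1]. Lemma 1 freezes coordinates in the manner of Beck and Fiala [3]. Lemma 2 adapts techniques for graphs of bounded degree [7] and representative families [12].

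Section 2 describes the box problem and the cost model, and Section 3 proves two general lemmas. Section 4 treats arbitrary polyhedra, Section 5 treats the box, and Section 6 contains the lower bounds.

## 2 Trust region subproblems

For the unit box, the barrier trust region subproblem is

$$\begin{array}{ll}\text{minimize} & m(d)\\ \text{subject to} & d\in L,\quad \|d\|_\infty<1\\ & p_{\rm box}(d):=-\sum_{i=1}^n\log(1-d_i^2)\le\tau .\end{array}\tag{2}$$

Since $-\log(1-t^2)=\omega(t)+\omega(-t)$, this is an instance of (1) in the $2n$ variables $(d,-d)$, and $e$ is the analytic center of the corresponding polyhedron.

After projecting the data, we may assume that $g\in L$, that $Q$ maps $L$ into itself, and that $Q$ vanishes on $L^\perp$. We also assume $L\ne\{0\}$. The eigenvalues of $-Q$ on $L$ are denoted by $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $u_1,u_2,\ldots\in L$.

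Let $V_{LM}(\rho)$ be the largest decrease of $m$ on $\{d\in L\mid\|d\|\le\rho\}$. A minimizer on a ball satisfies $g^\top d\le0$, so $m(td)\le t^2m(d)$ for $t\in[0,1]$. Hence

$$V_{LM}(\rho')\le(\rho'/\rho)^2\,V_{LM}(\rho)\qquad\text{for }\rho'\ge\rho. \tag{3}$$

Moreover, $\omega(t)/t^2=\int_0^1 u(1+ut)^{-1}du$ is decreasing, which gives

$$\frac{\|d\|^2}{2(1+\|d\|)}\le\omega(\|d\|)\le\sum_i\omega(|d_i|)\le p(d)\le\omega(-\|d\|).\tag{4}$$

By (3) and (4), the L-M point of the inscribed ball guarantees a fraction $1-O(\sqrt\tau)$ of $V$ for small $\tau$, and a fraction of order $\tau^{-2}$ for large $\tau$. For (2) we have $\|d\|^2\le p_{\rm box}(d)\le-\log(1-\|d\|^2)$ when $\|d\|<1$, and the guaranteed fraction is $(1-\exp(-\tau))/\tau$.

**Cost.** Upper bounds are stated in real arithmetic. Arithmetic operations, comparisons, integer parts, square roots, exponentials and logarithms have unit cost. We charge $n^{O(1)}$ for each of three standard tasks, taken as exact:

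- a symmetric eigendecomposition;
- a Euclidean trust region subproblem;
- a *line search*, which finds the endpoints of a level set of an explicit convex function of one variable.

We do not analyse rounding errors. Lower bounds refer to deterministic Turing machines and rational data.

## 3 Preliminaries

### 3.1 Filling the trust region

The first lemma says that, when $Q$ has many negative eigenvalues, any unused part of the level $\tau$ can be converted into decrease at a known rate.

**Lemma 1** *Let $\phi\ge0$ be a convex function on an open interval containing $0$, tending to $+\infty$ at both ends, with $\phi(0)=0$ and $\phi'$ locally Lipschitz. Put $\Phi(d):=\sum_i\phi(d_i)$. Suppose that $\lambda_j>0$ and that $\phi''\le\kappa$ almost everywhere on $\{\phi\le\tau/j\}$, and put $\nu:=\lambda_j/\kappa$. From any $d\in L$ with $\Phi(d)\le\tau$ one can compute, at a cost $n^{O(1)}$, a point $d'\in L$ with*

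$$\Phi(d')=\tau,\qquad m(d')\le m(d)+\nu(\Phi(d)-\tau).$$

**Proof:** Suppose that $\Phi(d)<\tau$. Then $S:=\{i\mid\phi(d_i)\ge\tau/j\}$ has fewer than $j$ elements, so some nonzero $v\in\operatorname{span}(u_1,\dots,u_j)$ vanishes on $S$. The conditions

$$\Phi(d+tv)\le\tau,\qquad\phi(d_i+tv_i)\le\tau/j\quad(i\notin S)$$

define a compact interval of values of $t$, with $0$ in its interior. On this interval the second derivative of $(m+\nu\Phi)(d+tv)$ is at most $(-\lambda_j+\nu\kappa)\|v\|^2=0$.

We can therefore move to one of the endpoints without increasing $m+\nu\Phi$. There either $\Phi=\tau$ or $S$ has gained an element. After at most $j$ such steps we have $\Phi=\tau$. $\square$

### 3.2 Nearly additive functions of sparse vectors

Let $G$ be a graph on $\{1,\dots,n\}$ with degrees at most $\Delta\ge2$. Two vectors are *separated* if their supports are disjoint and no edge joins them. Given a finite nonempty set $\Sigma$ of nonzero reals, let $Y$ be the set of vectors with at most $k$ nonzero entries, all in $\Sigma$.

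**Lemma 2** *Let $0<\xi\le M$, and let $f:Y\to[-M,M]^2$ satisfy $f(0)=0$ and*

$$\|f(y+y')-f(y)-f(y')\|_\infty\le\xi$$

*whenever $y,y'\in Y$ are separated and $y+y'\in Y$. With $(k\Delta|\Sigma|M/\xi)^{O(k)}n^{O(1)}$ operations and evaluations of $f$ one can build a list in $Y$ with the following property: for every $y\in Y$, some listed $\hat y$ satisfies $\|f(y)-f(\hat y)\|_\infty\le3k\xi$.*

**Proof:** Call a nonzero vector of $Y$ a *piece* if its support is connected. There are at most $nk(k\Delta|\Sigma|)^k$ pieces. Divide $[-M,M]^2$ into cells of side at most $\xi$. The *type* of a piece consists of the size of its support and the cell containing its value. There are $O(kM^2/\xi^2)$ types.

For each type, greedily choose pieces with pairwise disjoint supports, until $k(\Delta+1)$ have been chosen or no further choice is possible. Let $N$ be the union of all chosen supports, so that $|N|=O(k^3\Delta M^2/\xi^2)$.

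We list every vector of $Y$ for which each connected component of the support meets $N$. Such a support can be ordered so that each vertex lies in $N$ or is adjacent to an earlier one. The list therefore has at most $(1+|N|+k\Delta)^k|\Sigma|^k$ elements.

Now take $y\in Y$ and split it into pieces along the components of its support. If one of them misses $N$, then $k(\Delta+1)$ pieces of its type were chosen. The other pieces of $y$ and their neighbors occupy fewer than $k(\Delta+1)$ vertices. Hence one of the chosen pieces is separated from all of them, and we substitute it.

Repeating this gives a listed vector $\hat y$ whose pieces have the same types as those of $y$. Each of $f(y)$ and $f(\hat y)$ is within $k\xi$ of the sum of $f$ over its pieces, and the two sums differ by at most $k\xi$. $\square$

## 4 Barrier trust regions and perturbed L-M points

In this section we treat Problem (1), with

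$$\eta:=\varepsilon/20,\qquad k:=\lceil3\tau/\eta^2\rceil,\qquad Z:=2+\tau+1/\tau+1/\varepsilon .$$

We write $a\lesssim b$ if $a\le Z^cb$ for an absolute constant $c$, and call $a$ *moderate* if $|a|\lesssim1$. These constants never depend on $n$, on the data, or on the tolerance $\gamma$ introduced below.

### 4.1 Scaling and a modified barrier

Let $\rho:=\min(1,\sqrt\tau)/2$. By (4), the ball of radius $\rho$ in $L$ is feasible. If $V_{LM}(\rho)=0$, then $V=0$ by (3) and we return $d=0$. Otherwise we scale $m$ so that $V_{LM}(\rho)=1$. Then

$$V\ge1,\qquad\lambda_1\le2/\rho^2,\qquad m(d)\ge-\max(1,\|d\|^2/\rho^2)\quad(d\in L).\tag{5}$$

The positive eigenvalues of $Q$ may still be huge, so we also use the norm $\|d\|_H^2:=d^\top Hd$, where $H:=Q+\alpha I\succeq I$ and $\alpha:=1+2/\rho^2$. If $d\in L$ and $\|d\|_H=\rho$, then $m(\pm d)\ge-1$ gives $|g^\top d|\le1+\rho^2/2\le2$. Thus, on $L$,

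$$|g^\top d|\le(2/\rho)\|d\|_H,\qquad|d^\top Qd'|\le(1+\alpha)\|d\|_H\|d'\|_H.\tag{6}$$

Next we make the barrier exactly quadratic near $0$ and remove its pole. Put

$$\theta:=\frac{\eta\rho^2}{2(3+2\sqrt\tau)(4\tau+1)^2},\qquad\sigma:=1-(3+2\sqrt\tau)\theta ,$$

and note that $1/\theta$ is moderate. Define $\tilde\omega\in C^1(\mathbb R)$ by $\tilde\omega(0)=\tilde\omega'(0)=0$ and

$$\tilde\omega''(t):=\begin{cases}1,&|t|\le\theta,\\ \max(1+t,\theta)^{-2},&|t|>\theta.\end{cases}$$

Let $\tilde p(d):=\sum_i\tilde\omega(d_i)$, and let $\tilde V$ be the largest decrease of $m$ on $\{d\in L\mid\tilde p(d)\le\tau\}$. By (6) and $\tilde\omega''\le\theta^{-2}$, both $m$ and $\tilde p$ have moderate Lipschitz constants on $H$-balls of moderate radius centered at $0$ in $L$.

**Lemma 3** *For $d\in L$ the following hold:*

(i) *if $\tilde p(d)\le(1+\theta)\tau$, then $p(\sigma d)\le\tau$;*

(ii) *if $p(d)\le\tau$, then $\tilde p(\sigma d)\le\tau$;*

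(iii) *under either hypothesis, $\|d\|\le4\tau+1$ and $m(\sigma d)\le m(d)+\eta$.*

*In particular, $\tilde V\ge V-\eta$.*

**Proof:** Comparing second derivatives and integrating twice, we get

- $\tilde\omega(t)\ge\omega(|t|)$ for all $t$;
- $\tilde\omega(t)\le(1+\theta)^2\omega(t)$ for $t>-1$;
- $\tilde\omega(t)\ge(1-\theta)^2\omega(t)$ for $t\ge\theta-1$.

For $t<\theta-1$ we also have $\tilde\omega(t)\ge(\theta-1-t)^2/(2\theta^2)$. In case (i) this gives $d_i\ge-1-2\theta\sqrt\tau$, and so $\sigma d_i\ge\theta-1$. By convexity and $\sigma\le1-3\theta$,

$$p(\sigma d)\le(1-\theta)^{-2}\tilde p(\sigma d)\le(1-\theta)^{-2}\sigma(1+\theta)\tau\le\tau .$$

In case (ii), $\tilde p(\sigma d)\le\sigma(1+\theta)^2\tau\le\tau$.

In both cases (4) gives $\|d\|^2\le4\tau(1+\|d\|)$, whence $\|d\|\le4\tau+1$. Finally, by (5),

$$m(\sigma d)-m(d)=-(1-\sigma)\Big(m(d)+\frac\sigma2d^\top Qd\Big)\le\frac{2(1-\sigma)(4\tau+1)^2}{\rho^2}=\eta.\qquad\square$$

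We shall also use that

$$|\tilde\omega''(t)-1|\le3\eta\quad(|t|\le\eta),\qquad\tilde\omega(t)\ge\eta^2/3\quad(|t|\ge\eta).\tag{7}$$

### 4.2 The perturbed L-M points

Let $L_0$ be the span of the $u_j$ with $j\le k$. Put $\lambda:=\max(\lambda_{k+1},0)$, or $\lambda:=0$ if $\dim L\le k$, and define

$$\nu:=\frac{\lambda}{1+3\eta},\qquad\mu_0:=\frac{\lambda}{1-6\eta}+\frac\eta\tau .$$

The numbers $\nu$, $\mu_0$ and $1/\mu_0$ are moderate. If $\nu>0$, then by (7) Lemma 1 applies to $\tilde\omega$ with $j=k+1$ and $\kappa=1+3\eta$. Starting it at $d=0$ shows that

$$\nu\tau\le\tilde V,\tag{8}$$

which is trivial when $\nu=0$.

For moderate $\mu\ge\mu_0$ define

$$R=R_\mu:=\sum_{j>k}\frac{\mu}{\mu-\lambda_j}\,u_ju_j^\top .$$

The point $-Rg/\mu$ is the L-M point of $m$ on $L\cap L_0^\perp$. We have $\|R\|\le1/(6\eta)$. Also $QR=\mu(P-R)$, where $P$ is the projection onto $L\cap L_0^\perp$. Hence $\|QR\|$ and $\|HR\|$ are moderate. Since $R$ commutes with $H$, it follows from this and (6) that

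$$\|Rx\|_H\lesssim\|x\|,\qquad\|Rg\|_H\lesssim1.\tag{9}$$

Let $r(t):=t-\tilde\omega'(t)$, and let $r_0(t)$ be the value of $r$ at the point of $[-\eta,\eta]$ nearest to $t$. Both functions vanish on $[-\theta,\theta]$, and we apply them to vectors entrywise. By (7), $r_0$ is $3\eta$-Lipschitz.

For $z\in L_0$ and $y\in\mathbb R^n$, the *perturbed L-M point* $D(\mu,z,y)\in L$ is the solution of

$$d=z+R_\mu\big(-g/\mu+y+r_0(d)\big).\tag{10}$$

The right side is a contraction in $d$ with factor $1/2$, so the solution exists and is unique.

Suppose that a point $d$ satisfies (10) with residual $v$. Then $d-D=v+R(r_0(d)-r_0(D))$. This gives $\|d-D\|\le2\|v\|$ and then, by (9),

$$\|d-D(\mu,z,y)\|_H\lesssim\|v\|_H.\tag{11}$$

Taking $d=0$ shows that $\|D\|_H$ is moderate whenever $\mu$, $\|z\|_H$ and $\|y\|$ are.

Now let $B:=Z^{c_0}$, with $c_0$ a sufficiently large absolute constant, and let $\gamma\in(0,1/2]$. A *grid triple* $(\mu,z,y)$ consists of:

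- a number $\mu\in[\mu_0,B]$ such that $\mu-\mu_0$ is a multiple of $\gamma$;
- a point $z\in L_0$ whose coordinates in the basis $u_j/\|u_j\|_H$ are multiples of $\gamma$ in $[-B,B]$;
- a vector $y\in Y$, where $\Sigma$ is the set of nonzero multiples of $\gamma$ in $[-B,B]$.

**Lemma 4** *Let $d^*$ minimize $m+\mu_0\tilde p$ on $\{d\in L\mid\tilde p(d)\le\tau\}$. Then $\|d^*\|_H\lesssim1$, and some grid triple satisfies $\|d^*-D(\mu,z,y)\|_H\lesssim\gamma$.*

**Proof:** Comparison with the origin gives $m(d^*)\le0$. By (6),

$$\tfrac12\|d^*\|_H^2\le(2/\rho)\|d^*\|_H+\tfrac\alpha2\|d^*\|^2 .$$

Lemma 3(iii) now shows that $\|d^*\|_H$ is moderate.

The constraint is convex and strict at the origin. Hence there is $\mu^*\ge\mu_0$ with

$$Qd^*+g+\mu^*\nabla\tilde p(d^*)\perp L,\tag{12}$$

and $\mu^*=\mu_0$ unless $\tilde p(d^*)=\tau$. In the latter case $\nabla\tilde p(d^*)^\top d^*\ge\tau$ by convexity. Multiplying (12) by $d^*$ then gives $\mu^*\tau\le-g^\top d^*-d^{*\top}Qd^*$. In both cases $\mu^*$ is moderate.

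Let $z^*$ be the projection of $d^*$ onto $L_0$, and let $y^*:=r(d^*)-r_0(d^*)$. Then $\|z^*\|_H$ and $\|y^*\|$ are moderate. If $y_i^*\ne0$, then $|d_i^*|>\eta$, so by (7) $y^*$ has at most $k$ nonzero entries. We fix $c_0$ so that $B$ bounds $\mu^*$, $\|z^*\|_H$ and $\|y^*\|$.

Round $\mu^*$ down, and round $z^*$ and $y^*$ towards zero, to obtain a grid triple $(\mu,z,y)$. Since $\nabla\tilde p(d)=d-r(d)$, projecting (12) onto $L\cap L_0^\perp$ gives

$$d^*=z^*+R_\mu\Big(-\frac g\mu+y^*+r_0(d^*)-\frac{\mu^*-\mu}{\mu}\nabla\tilde p(d^*)\Big).$$

By (9), $d^*$ satisfies (10) with a residual of $H$-norm $\lesssim\gamma$. Now apply (11). $\square$

There are few choices of $\mu$ and $z$, but about $n^k$ choices for the support of $y$. The next lemma allows us to search the latter by means of Lemma 2. Fix grid values $\mu$ and $z$, write $D(y):=D(\mu,z,y)$, and put

$$f(y):=\big(m(D(y))-m(D(0)),\ \tilde p(D(y))-\tilde p(D(0))\big).$$

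**Lemma 5** *One can compute, at a cost polynomial in $n$ and $\log(1/\gamma)$, a graph $G$ on $\{1,\dots,n\}$ with degrees at most $\exp(O(\log^2(Z/\gamma)))$ such that*

$$\|f(y+y')-f(y)-f(y')\|_\infty\lesssim\gamma$$

*for all separated $y,y'\in Y$.*

**Proof:** Let $G_0$ join $i\ne j$ when the $(i,j)$ entry of $R$, $R^2$ or $RQR$ exceeds $\gamma$ in absolute value. These symmetric matrices have moderate spectral norms, so the degrees of $G_0$ are $\lesssim\gamma^{-2}$. Put $\ell:=\lceil\log_2(1/\gamma)\rceil$, and let $G$ join distinct vertices at distance at most $2\ell$ in $G_0$. The degree bound follows. All distances below refer to $G_0$.

We first show that the effect of $y$ is localized. By (10),

$$w:=D(y)-D(0)=Rx,\qquad x:=y+r_0(D(y))-r_0(D(0)).$$

Thus $x=y+\Lambda Rx$ for a diagonal matrix $\Lambda$ with $\|\Lambda\|\le3\eta$, and so $\|x\|\le2\|y\|$. A vector of moderate norm has a moderate number of entries outside $[-\theta,\theta]$. Hence $|\operatorname{supp}x|$ and $\|x\|_1$ are moderate.

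Let $x^t$ be the restriction of $x$ to the indices at distance at least $t$ from $\operatorname{supp}y$. For $t\ge1$, such an index $i$ has $y_i=0$ and lies at distance at least $2$ from the support of $x-x^{t-1}$. Therefore

$$|x_i|\le|(\Lambda Rx^{t-1})_i|+\gamma\|x\|_1 .$$

Summing squares over the support of $x^t$, we obtain

$$\|x^t\|\le\tfrac12\|x^{t-1}\|+\gamma\|x\|_1|\operatorname{supp}x|^{1/2}.$$

Consequently $\|x^\ell\|\lesssim\gamma$.

Define $w'=Rx'$ from $y'$ in the same way. Since $y$ and $y'$ are separated in $G$, the supports of $x-x^\ell$ and $x'-x'^{\,\ell}$ are at distance at least $3$. Every index is then at distance at least $2$ from one of them. The definition of $G_0$ gives

$$\max_i\min(|w_i|,|w_i'|)\lesssim\gamma,\qquad|w^\top w'|\lesssim\gamma,\qquad|w^\top Qw'|\lesssim\gamma.\tag{13}$$

Put $\bar d:=D(0)+w+w'$. For a function $\psi$ write

$$[\psi]:=\psi(\bar d)-\psi(D(y))-\psi(D(y'))+\psi(D(0)).$$

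Suppose that $\psi$ acts entrywise, vanishes on $[-\theta,\theta]$, and has a moderate Lipschitz constant $C$ on an interval containing the entries of these four points. Then $[\psi]$ has a moderate number of nonzero entries, and $|[\psi]_i|\le2C\min(|w_i|,|w_i'|)$. By (13), $\|[\psi]\|_1\lesssim\gamma$.

Take first $\psi=r_0$. The point $\bar d$ satisfies (10) for $y+y'$ with residual $-R[r_0]$. By (9) and (11), $\|\bar d-D(y+y')\|_H\lesssim\gamma$.

Take next $\psi(t)=\tilde\omega(t)-t^2/2$. Then

$$[\tilde p]=w^\top w'+\sum_i[\psi]_i,\qquad[m]=w^\top Qw' ,$$

and both are $\lesssim\gamma$ in absolute value. Replacing $\bar d$ by $D(y+y')$ changes $m$ and $\tilde p$ by $\lesssim\gamma$, which completes the proof. $\square$

In the algorithm, $D(\mu,z,y)$ is computed by $O(\log(Z/\gamma))$ iterations of (10) from $d=0$. The iterates lie in $L$, and the final error has $H$-norm at most $\gamma$. Lemmas 4 and 5 therefore hold for the computed points as well.

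### 4.3 Our theorem

We take $\gamma:=Z^{-c}$ for a sufficiently large absolute constant $c$ and run the following scheme.

---

**Phase 1: Search among perturbed L-M points**

FOR each pair of grid values $(\mu,z)$:

- build the graph of Lemma 5 and apply Lemma 2 to $f$;
- record $D(\mu,z,y)$ for each listed $y$.

**Phase 2: Filling**

FOR each recorded $\hat d$ with $\tilde p(\hat d)\le(1+\theta)\tau$:

- IF $\nu>0$ and $\tilde p(\hat d)<\tau$, obtain $d'$ from $\hat d$ by Lemma 1 with $\phi=\tilde\omega$ and $j=k+1$;
- ELSE set $d':=\hat d$.

RETURN the point $\sigma d'$ with the least value of $m$.

---

**Theorem 1** *For all $g$, $A$, symmetric $Q$, $\tau>0$ and $\varepsilon\in(0,1)$, the scheme finds an $\varepsilon$-solution of (1). In the real arithmetic model of Section 2, its cost is*

$$\exp\Big(O\big((1+\tau/\varepsilon^2)\log^2Z\big)\Big)\,n^{O(1)},\qquad Z=2+\tau+1/\tau+1/\varepsilon,$$

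*with absolute implied constants.*

**Proof:** Every point $\sigma d'$ is feasible by Lemma 3(i).

Let $d^*$ be as in Lemma 4. By Lemma 5, Lemma 2 applies with $M$ moderate and $\xi=Z^{c_1}\gamma$ for an absolute constant $c_1$. Together with Lemma 4, this shows that Phase 1 records a point $\hat d$ with

$$|m(\hat d)-m(d^*)|\lesssim\gamma,\qquad|\tilde p(\hat d)-\tilde p(d^*)|\lesssim\gamma .$$

The constants here do not depend on $\gamma$. We may thus fix $c$ so that both errors are at most $\min(\theta\tau,\eta/(1+\nu))$. Then $\hat d$ is accepted in Phase 2.

In either branch of Phase 2 we have $m(d')\le m(\hat d)+\nu(\tilde p(\hat d)-\tau)$. Using $\nu\le\mu_0$ and the definition of $d^*$, we get

$$m(d')\le m(d^*)+\mu_0\tilde p(d^*)-\nu\tau+\eta\le-\tilde V+(\mu_0-\nu)\tau+\eta .$$

By (8),

$$(\mu_0-\nu)\tau=\frac{9\eta}{1-6\eta}\,\nu\tau+\eta\le13\eta\tilde V+\eta .$$

Lemma 3 and $V\ge1$ now give

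$$m(\sigma d')\le-(1-13\eta)(V-\eta)+3\eta\le-(1-17\eta)V\le-(1-\varepsilon)V .$$

For the cost, there are $Z^{O(k)}$ pairs $(\mu,z)$. In each use of Lemma 2 we have $\Delta=\exp(O(\log^2Z))$, while $k$, $|\Sigma|$ and $M/\xi$ are at most $Z^{O(1)}$. The total is $\exp(O(k\log^2Z))\,n^{O(1)}$, and $k=O(1+\tau/\varepsilon^2)$. $\square$

## 5 The box constrained subproblem

The barrier of the box has no cubic term and satisfies $\nabla^2p_{\rm box}\succeq2I$. This makes the search over supports unnecessary and improves the exponent.

**Theorem 2** *For all $g$, $A$, symmetric $Q$, $\tau>0$ and $\varepsilon\in(0,1)$, an $\varepsilon$-solution of (2) can be found by solving at most $\exp(123\,\tau/\varepsilon)$ convex programs on the feasible set of (2). Each objective is a quadratic plus a nonnegative multiple of $p_{\rm box}$. The additional cost in real arithmetic is $n^{O(1)}$ per program.*

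**Proof:** If $\lambda_1\le0$, the problem is convex. Assume then that $\lambda_1>0$. The function $\phi(t)=-\log(1-t^2)$ satisfies

$$\phi''(t)=\frac{2(1+t^2)}{(1-t^2)^2}\le2\exp(3\phi(t)).$$

Put $\tau_j:=\min(\tau,j)$ and

$$W:=\max_j\tfrac12\lambda_j\tau_j\exp(-3\tau_j/j),\qquad\nu:=\max\Big(0,\ \max_{j\ge\tau}\tfrac12\lambda_j\exp(-3\tau/j)\Big),$$

with $\nu:=0$ if $\dim L<\tau$. Lemma 1, started at the origin with level $\tau_j$, shows that $W\le V$. Also $W>0$ and $\nu\tau\le W$.

For $j<\tau$ we have $\lambda_j\le2\exp(3)W/j$. For $j\ge\tau$, convexity of the exponential gives

$$\lambda_j\le2\nu\exp(3\tau/j)\le2\nu+2\exp(3)\nu\tau/j .$$

In both cases

$$\lambda_j-2\nu\le41\,W/j.\tag{14}$$

Set $\delta:=\varepsilon W/2$, $K:=41\tau/\varepsilon$ and $\beta_j:=\lambda_j-2\nu-2\delta/\tau$. Let $\beta_1,\dots,\beta_h$ be the positive ones. By (14),

$$h\le K,\qquad\beta_j\le\frac{2\delta K}{\tau j}.\tag{15}$$

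For each $a\in\mathbb Z^h$ with $\sum_jja_j^2\le hK$, we minimize

$$F_a(d):=m(d)+\nu p_{\rm box}(d)+\frac\delta\tau\|d\|^2+\frac12\sum_{j=1}^h\Big(\sqrt{\beta_j}\,u_j^\top d-a_j\sqrt{2\delta/h}\Big)^2$$

on the feasible set of (2). If $h=0$, there is one program and the sum is empty. Each $F_a$ is convex on this set, by $\nabla^2p_{\rm box}\succeq2I$ and the definition of $\beta_j$.

Let $d^*$ solve (2), so that $\|d^*\|^2\le\tau$. Obtain $a_j$ by rounding $\sqrt{\beta_jh/(2\delta)}\,u_j^\top d^*$ towards zero. By (15), $\sum_jja_j^2\le hK$, and the last term of $F_a(d^*)$ is at most $\delta$. The minimizer $\hat d$ of this $F_a$ therefore satisfies

$$m(\hat d)+\nu p_{\rm box}(\hat d)\le F_a(\hat d)\le F_a(d^*)\le-V+\nu\tau+2\delta .$$

If $\nu=0$, take $d':=\hat d$. Otherwise obtain $d'$ from Lemma 1, with the index $j$ that attains $\nu$. In both cases $m(d')\le-V+2\delta\le-(1-\varepsilon)V$. We process every $a$ in this way and keep the best point.

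It remains to count the vectors $a$. Each satisfies $\exp(h-\sum_jja_j^2/K)\ge1$, so their number is at most

$$\exp(h)\prod_{j=1}^h\Big(1+\sqrt{\pi K/j}\Big)\le\exp(h)\,3^h\Big(\frac{K^h}{h!}\Big)^{1/2}\le\exp(3K).$$

They can be enumerated one coordinate at a time, since an admissible initial segment can always be completed by zeros. $\square$

The number of programs is polynomial in $n$ when $\tau/\varepsilon=O(\log n)$. For small $\tau$ this gives a relative error of order $\tau/\log n$, whereas the guarantee for the L-M point is about $\tau/2$.

## 6 Lower bounds

We use the following consequence of the PCP theorem [2] and the linear size reductions of Papadimitriou and Yannakakis [15]. There are an integer $\Delta$ and a rational $\delta\in(0,1)$ for which this problem is NP-hard:

(MC) Given a graph with $n$ vertices and degrees at most $\Delta$, find a cut whose size is within $\delta n$ of the maximum.

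Gap-ETH [8, 10] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constants $b_1,b_2>0$, time $O(2^{b_1N})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates a fraction $b_2$ of the clauses. Under this hypothesis the same reductions show, after decreasing $\delta$, that (MC) cannot be solved in time $O(2^{\delta n})$.

**Theorem 3** *There is a rational $c>0$ such that the following statements hold for Problem (2), even with $g=0$, $L=\mathbb R^n$ and $Q\preceq0$:*

(i) *for each fixed rational $\tau>0$, it is NP-hard to find an $\varepsilon$-solution with $\varepsilon=c\tau/n$;*

(ii) *under Gap-ETH, no algorithm finds an $\varepsilon$-solution in time $2^{c\tau/\varepsilon}$ times a polynomial in the input size. This remains true if either $\tau$ is fixed at any positive rational or $\varepsilon$ is fixed at any rational in $(0,c]$;*

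(iii) *under Gap-ETH, if $s_n\to\infty$, no polynomial time algorithm finds $\varepsilon$-solutions for all instances with $\tau/\varepsilon\le s_n\log n$.*

**Proof:** Take an instance of (MC), and let $C$ be minus its adjacency matrix, so that $\|C\|\le\Delta$. For $s\in\{\pm1\}^n$, the number $s^\top Cs$ is four times the size of the cut defined by $s$, minus a constant. Given a rational $\tau\le n$, put

$$a:=\tau/n,\qquad y_0:=1-\exp(-a)\in[a/2,a],\qquad\zeta:=\frac{\delta}{24\Delta^2},$$

and define

$$m(d):=-\|d\|^2-\zeta a\,d^\top Cd .$$

The data are rational, and $m$ is concave.

Write a feasible point as $d=\sqrt{y_0}\,(s+v)$, where $s\in\{\pm1\}^n$ and $s_id_i\ge0$. Then $|d_i^2-y_0|\ge y_0|v_i|$. The function $-\log(1-y)$ has second derivative at least $1$ on $[0,1)$. At $y_0$ it has value $a$ and slope $\exp(a)$. Hence

$$\tau\ge p_{\rm box}(d)\ge\tau+\exp(a)\big(\|d\|^2-ny_0\big)+\tfrac12y_0^2\|v\|^2 .$$

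Since $a\le1$ and $y_0\ge a/2$, this implies $\|d\|^2\le ny_0-ay_0\|v\|^2/12$. Using $\zeta\Delta\le1/24$, we obtain

$$\begin{aligned}-m(d)&\le ny_0+ay_0\Big(\zeta s^\top Cs+2\zeta\Delta\sqrt n\,\|v\|-\tfrac1{24}\|v\|^2\Big)\\&\le ny_0+\zeta ay_0\big(s^\top Cs+\delta n\big).\end{aligned}\tag{16}$$

If $s^*$ is a maximum cut, then $\sqrt{y_0}\,s^*$ is feasible. Its decrease is $V_0:=ny_0+\zeta ay_0\,s^{*\top}Cs^*\le2ny_0$.

Put $c_1:=\zeta\delta$, and let $d$ be an $\varepsilon$-solution with $\varepsilon\le c_1\tau/n$. Then $-m(d)\ge V_0-2\varepsilon ny_0$, and (16) gives

$$s^{*\top}Cs^*-s^\top Cs\le\delta n+\frac{2\varepsilon n}{\zeta a}\le3\delta n .$$

So the signs of $d$ solve (MC). With $c:=c_1\delta/2$ this proves (i), since graphs with $n<\tau$ can be treated by enumeration.

For (ii), choose the free parameter so that $\tau/\varepsilon=n/c_1$. The algorithm would then solve (MC) in time $2^{\delta n/2}n^{O(1)}$, a contradiction.

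For (iii), take $\tau=1$ and $\varepsilon=c_1/n$. Add variables that do not occur in $m$ until there are $n'=\lceil2^{bn}\rceil$ in all, where $b>0$ is a constant. This leaves $V$ unchanged, and deleting the new entries of a feasible point preserves both feasibility and the value of $m$. For large $n$ we have $\tau/\varepsilon\le s_{n'}\log n'$. A polynomial time algorithm would thus solve (MC) in time $2^{O(bn)}$, which is a contradiction for small $b$. $\square$

By the embedding in Section 2, these lower bounds also apply to Problem (1) at the analytic center of a bounded polyhedron.

## 7 Concluding remarks

The relationship between barrier level sets and the L-M trajectory remains useful without convexity. Up to a small loss in the model decrease, a global solution of the barrier subproblem is obtained from an L-M point by a sparse perturbation, a low-dimensional shift and a step along negative curvature.

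Under Gap-ETH, and apart from the difference between the two models of computation, the exponent $\tau/\varepsilon$ for the box is optimal up to a constant factor. For general polyhedra and fixed small $\varepsilon$, the exponent is optimal in $\tau$ up to logarithmic factors. We have not determined its dependence on $\varepsilon$ in that case, where our bounds leave a gap between $1/\varepsilon$ and $1/\varepsilon^2$. The constants in our schemes are large, and we make no claim about their practical performance.
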